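# Light Cones Determine the Worst-Case Generalization Error of Non-convex Asynchronous Decentralized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Known generalization bounds for asynchronous decentralized SGD (AD-SGD) on non-convex losses grow exponentially with the training time when the learning rate is constant. They also suggest that sparse networks generalize worse. We determine how the worst-case error actually depends on the network and the delay. The learning rate and the delay define an amplification rate $\rho$, and each worker's data influence a ball of radius about $\rho T$ in an explicit metric, its *light cone*. We prove that the generalization error of the consensus model is at most of the order of the mean **squared** relative volume of these cones, plus $n^{-1/2}$. For multi-epoch training with i.i.d. data, we prove a lower bound on every network. It matches up to a constant rescaling of time and, on irregular networks, one logarithmic factor. As a result, the error grows polynomially on rings and tori, delay reduces it, and the spectral gap does not determine it. We also construct a problem on which a ring reaches vanishing excess risk while the complete graph has constant excess risk at every iteration.

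## Introduction

Algorithmic stability is the standard explanation of why stochastic gradient descent (SGD) generalizes (Bousquet and Elisseeff 2002; Hardt, Recht, and Singer 2016). Large distributed systems often run SGD with no central server and no synchronization. In AD-SGD (Lian et al. 2018), each of $m$ workers averages its model with its neighbors and applies stale gradients. The network and the delay thus become parameters of the learning algorithm.

Deng et al. (2023a) began the study of their effect on generalization. For non-convex, $L$-Lipschitz, $\beta$-smooth losses, $n$ samples and learning rate $\alpha$, they bound the error after $T$ iterations by

$$\frac{2L^2(1+\beta n\alpha-\lambda)}{\beta n(1-\lambda)}\Big(1+\frac{\alpha\beta}{m}\Big)^{T-1},$$

where $1-\lambda$ is the spectral gap. They recommend well-connected networks, observe experimentally that delay lowers the error, and ask for sharper upper bounds and for lower bounds. This paper addresses both questions in the non-convex case.

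Our starting point is that exponential instability is local. A perturbation saturates near the worker where it starts and then travels through the network at finite speed. The consensus model changes only in proportion to the number of workers reached.

### Our Contributions

- We bound the generalization error by the mean squared volume $\Psi$ of the light cones (Theorem 1). There is no restriction on the learning rate or the training time.
- We prove a corresponding lower bound on every network (Theorem 2). It concerns the generalization error itself, so no other proof technique can avoid it.
- We identify the roles of delay and topology. A delay $\tau$ acts as the smaller learning rate $\alpha e^{-\rho\tau}$. A ring and a star with equal $\lambda$ can have errors $o(1)$ and $\Theta(1)$.
- We show that sparse communication can improve the test loss in a way that early stopping cannot reproduce (Theorem 3).

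| Network | Worst-case $\epsilon_{\rm gen}$ |
|---|---|
| Arbitrary | between $c\,\Psi(c\rho T)/(1+\ln m)$ and $C\,\Psi(C\rho T)$ |
| Vertex-transitive | between $c\,\Psi(c\rho T)$ and $C\,\Psi(C\rho T)$ |
| Ring with weights $1/3$ | $\Theta(\min\{1,\rho T^2/m^2\})$ |
| $q$-dimensional torus | $\mathcal O((\rho T^2)^q/m^2)$ |
| Complete graph, star | $\Theta(1)$ |

Table 1: Summary under condition (5) below, with $\rho e^{\rho\tau}=\alpha\beta/m$. The Lipschitz constant, smoothness and domain diameter equal one. Upper bounds omit an additive $\mathcal O(n^{-1/2})$.

## Related Work

**Generalization of decentralized and asynchronous SGD.** The bounds of Sun, Li, and Wang (2021) and Zhu et al. (2022) deteriorate as the spectral gap shrinks. Richards and Rebeschini (2020) and Le Bars et al. (2024) obtain graph-independent bounds. The latter also treat non-convex losses with learning rates $\mathcal O(1/t)$, and give a refined convex bound that can favor poorly connected graphs. The recent non-convex bound of Wang et al. (2026) remains exponential at a constant learning rate. A specific feature-learning model is analyzed in arXiv:2612.37375. Regatti et al. (2019) study delays with a central server, and Deng et al. (2023b) give upper bounds for quadratic losses that improve with delay. To our knowledge, no earlier work gives matching bounds that depend on the topology for general non-convex losses.

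**Averaging and limited communication.** Barnes, Dytso, and Poor (2022) prove an $\mathcal O(1/m)$ bound for the average of independently trained models with Lipschitz losses. This is the closest precursor of Theorem 1. Chor, Sefidgaran, and Zaidi (2023) and Sefidgaran et al. (2024) give federated bounds that can increase with the number of rounds. In optimization, Vogels, Hendrikx, and Jaggi (2022) replace the spectral gap by an effective number of neighbors.

**Techniques.** Our metric is a logarithmic forest distance (Chebotarev 2011). The confinement argument follows the ideas of Lieb and Robinson (1972) and Combes and Thomas (1973), and we use the sparse covers of Awerbuch and Peleg (1990). Directions that memorize the training set are a familiar lower-bound device (Feldman 2016; Amir, Koren, and Livni 2021; Schliserman, Sherman, and Koren 2024). The new difficulty here is that anonymous workers must agree on such a direction, using only gossip and the gradients of one smooth loss.

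## Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$, $(y)_+=\max\{y,0\}$, and $\|\cdot\|$ for the Euclidean norm. Inequalities between vectors are entrywise. The letters $c,C,C_0$ denote positive absolute constants.

### Stability and Generalization

The training set $\mathcal S=\{\mathbf z_1,\dots,\mathbf z_n\}$ is drawn i.i.d. from a distribution $\mathcal D$. The population and empirical risks on a parameter space $\Omega$ are

$$F(\mathbf x)=\mathbb E_{\mathbf z\sim\mathcal D}f(\mathbf x;\mathbf z),\qquad F_{\mathcal S}(\mathbf x)=\frac1n\sum_{j=1}^nf(\mathbf x;\mathbf z_j).$$

For an output $\bar{\mathbf x}_T$, the generalization error is $\epsilon_{\rm gen}=\mathbb E[F(\bar{\mathbf x}_T)-F_{\mathcal S}(\bar{\mathbf x}_T)]$. The excess generalization error is $\epsilon_{\rm exc}=\mathbb E F(\bar{\mathbf x}_T)-\min_\Omega F$. A *problem* consists of $\Omega$, $f$, $\mathcal D$ and an initial point $\mathbf x_0\in\Omega$.

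### Asynchronous Decentralized SGD

The samples are divided among $m\ge2$ workers in disjoint shards of size $b=n/m$. The worker that owns sample $j$ is $o(j)$. The network is a symmetric, irreducible, stochastic matrix $\mathbf W$ with $W_{ii}\ge1/m$. This covers Metropolis weights and all four topologies of Deng et al. (2023a). The second largest absolute eigenvalue of $\mathbf W$ is $\lambda$.

At iteration $t=0,\dots,T-1$, an index $j_t$ is drawn independently and uniformly from $[n]$. The active worker $i_t=o(j_t)$ is then uniform on $[m]$. The update is

$$\mathbf x_{t+1}(i)=\Pi_\Omega\Big[\sum_kW_{ik}\mathbf x_t(k)-\alpha\mathbb 1\{i=i_t\}\nabla f(\mathbf x_{t-\tau_t}(i);\mathbf z_{j_t})\Big],\tag{1}$$

with $\mathbf x_t(i)=\mathbf x_0$ for $t\le0$. The output is the consensus model $\bar{\mathbf x}_T=\frac1m\sum_i\mathbf x_T(i)$. This is the iteration of Deng et al. (2023a), including the projection that they suggest for keeping the iterates bounded.

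## Stability and Generalization Errors

**Assumption 1 (Lipschitz and smooth).** For every $\mathbf z$, the gradient $\nabla f(\cdot;\mathbf z)$ has norm at most $L$ and is $\beta$-Lipschitz on $\Omega$.

**Assumption 2 (Bounded space).** The set $\Omega$ is convex and compact, with diameter at most $D$.

**Assumption 3 (Delay).** The delays are deterministic integers with $\tau_t\ge\tau\ge0$.

The choice $\tau=0$ is always allowed. The *amplification rate* is the unique $\rho>0$ with

$$\rho e^{\rho\tau}=\alpha\beta/m.\tag{2}$$

Define

$$\mathbf R=\rho\big((1+\rho)\mathbf I-\mathbf W\big)^{-1},\qquad d(i,k)=\ln\frac{\sqrt{R_{ii}R_{kk}}}{R_{ik}}.\tag{3}$$

By Lemma 3 in the supplement, $d$ is a metric. Let $B_i(s)=\{k:d(i,k)\le s\}$, and put

$$\Psi(s)=\frac1m\sum_{i=1}^m\Big(\frac{|B_i(s)|}m\Big)^2,\qquad \Psi_*(s)=\max_{V\in[m]}\frac{V^2}{m^3}\,\big|\{i:|B_i(s)|\ge V\}\big|.\tag{4}$$

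The $k$-th largest of the numbers $(|B_i(s)|/m)^2$ is at most $m\Psi_*(s)/k$. Hence $\Psi/(1+\ln m)\le\Psi_*\le\Psi$. On vertex-transitive networks, $\Psi_*=\Psi$.

Our lower bounds assume $T\ge2$ and, for a sufficiently large $C$,

$$\alpha\beta\le m,\qquad \tau_t\le2\tau+1/\rho,\qquad m\rho\ln T\le1,\qquad T\ge C(n+1/\rho)\ln T.\tag{5}$$

The first and third conditions hold whenever $\alpha\beta\le1/\ln T$. The last asks for logarithmically many epochs and logarithmically many amplification periods $1/\rho$.

Two lemmas show that perturbations stay inside a light cone and can fill it. All proofs are in the supplement.

**Lemma 1 (Confinement).** *Let $I\subseteq[m]$. Let $y_t\in[0,1]^m$ be random vectors that vanish for $t\le0$, with $(y_s)_{s\le t}$ independent of $i_t$. Suppose that for $k\notin I$,*

$$y_{t+1}(k)\le(\mathbf Wy_t)(k)+\alpha\beta\,\mathbb 1\{k=i_t\}\,y_{t-\tau_t}(k).$$

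*Then $\mathbb Ey_t(k)\le\sqrt m\sum_{i\in I}e^{2\rho t-d(i,k)}$ for all $k$ and $t$.*

**Lemma 2 (Amplification).** *Assume (5). There are a constant $C_0\ge1$ and an event of probability at least $1-T^{-4}$, determined by $(i_t)$, on which the following holds. Let $y_t\in[0,1]^m$ be any sequence with*

$$y_{t+1}(k)\ge\min\Big\{1,\ (\mathbf Wy_t)(k)+\frac{\alpha\beta}4\mathbb 1\{k=i_t\}\,y_{t-\tau_t}(k)\Big\}\quad(k\in[m],\ 0\le t<T).\tag{6}$$

*If $t_0\ge0$, $y_{t_0}(i)\ge\eta>0$ and $d(i,i')\le s$, then $y_t(i')\ge1/3$ whenever*

$$t_0+C_0\big(s+\ln(T/\eta)\big)/\rho\le t\le T.$$

### Upper Bound

**Theorem 1.** *Under Assumptions 1–3, for every network, learning rate and $T$,*

$$|\epsilon_{\rm gen}|\le(LD+4\beta D^2)\,\Psi(36\rho T+72\ln n)+\frac{2LD}{\sqrt n}.$$

Uniform stability combined with Lemma 1 would give only the first power of the cone volume. To get the square, we resample the data of a whole group of nearby workers at once. The first-order change in the loss then averages over many independent samples, and smoothness controls the remainder.

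### Lower Bound

**Theorem 2.** *Let Assumption 3 and (5) hold. For every network and all $L,D>0$, there is a problem satisfying Assumptions 1–2 on which*

$$\epsilon_{\rm gen}\ge c\,\min\{\beta D^2,L^2/\beta\}\,\Psi_*(c\rho T).$$

For $L=\beta=D=1$, the two theorems give, under (5),

$$c\,\Psi_*(c\rho T)\ \le\ \sup_{\text{problems}}\epsilon_{\rm gen}\ \le\ 5\,\Psi(C\rho T)+2n^{-1/2}.\tag{7}$$

The metric does not depend on $T$. The constants inside $\Psi_*$ and $\Psi$ therefore amount to a constant factor in training time.

To see where the square comes from, suppose that each cone has $V$ workers. The loss makes about $m/V$ random samples act as leaders. Each leader records the samples in its cone and broadcasts a direction that memorizes them. A typical direction has weight $V/m$ in the consensus model, and it lowers the loss of a fraction $V/m$ of the samples by about $(V/m)^2$. Summing over leaders gives $(V/m)^2$.

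### Effects of Topology and Delay

**Corollary 1.** *Let $L=\beta=D=1$ and assume (5).*

1. *On the ring with $m\ge3$, $W_{ii}=1-\kappa$, $W_{i,i\pm1}=\kappa/2$ and $\rho\le\kappa\le2/3$,*
$$c\min\Big\{1,\frac{\kappa\rho T^2}{m^2}\Big\}\le\sup\epsilon_{\rm gen}\le C\min\Big\{1,\frac{\kappa\rho T^2}{m^2}\Big\}+\frac2{\sqrt n}.$$
2. *Fix $q$. If each worker has $\mathcal O(h^q)$ workers within $h$ hops for all $h\ge1$, then $|\epsilon_{\rm gen}|=\mathcal O((\rho T^2)^q/m^2+n^{-1/2})$.*
3. *We have $\sup\epsilon_{\rm gen}\ge c$ if any two workers are joined by a path of at most two edges, each of weight at least $m^{-3}$. The same holds on any network once $T\ge C\ln m/(1-\lambda)$.*

For example, take $b\le m^{1/5}$, $\tau_t=0$, $\alpha=1/(2\ln m)$ and $T=\lceil m^{5/4}\rceil$, with $m$ large. The ring with weights $1/3$ has error $\mathcal O(m^{-1/2})$ on every problem. The bound quoted in the introduction is $\exp(m^{1/4-o(1)})$ here. Now take the star whose edge weight equals the ring's spectral gap, which is of order $m^{-2}$. It has exactly the same $\lambda$, yet its worst-case error is constant.

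The delay enters (7) only through $\rho$. By (2), delay $\tau$ therefore has the same effect on both bounds as replacing $\alpha$ by $\alpha e^{-\rho\tau}$ and removing the delay. A larger $\tau$ gives a smaller $\rho$, and Lemma 3(d) shows that the cones then shrink. On a ring, the leading term is proportional to $\rho$, which is of order $\ln(\alpha\beta\tau/m)/\tau$ for long delays. This is a two-sided, worst-case counterpart of the delay effect observed by Deng et al. (2023a).

## Excess Generalization Error of AD-SGD

A small generalization error does not by itself imply a good model. The next theorem shows that the protection given by a sparse network can reach the test loss.

**Theorem 3.** *Let $L=\beta=D=1$, and let Assumption 3 and (5) hold. Let $\mathbf W$ have diameter at most $c\rho T$ in its metric (3). Let $\mathbf W'$ be a network on the same workers in which no ball of radius $\rho T$ contains all workers. There is a single problem satisfying Assumptions 1–2 such that*

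$$\mathbb E\min_{0\le t\le T}\Big[F(\bar{\mathbf x}_t)-\min_\Omega F\Big]\ge\frac1{300}\quad\text{on }\mathbf W,\qquad\quad\epsilon_{\rm exc}\le\frac1T\quad\text{on }\mathbf W'.$$

In the example above, the complete graph and the ring satisfy these hypotheses. With the same data, learning rate and delays, the ring learns the problem, while no stopping rule within the $T$ iterations succeeds on the complete graph.

## Conclusion

In the multi-epoch regime, the worst-case generalization error of non-convex AD-SGD is governed by the squared volume of its light cones. This one quantity captures the joint effect of topology, delay, learning rate and training time.

The results have limits. They concern disjoint shards and delays that do not depend on the data or on the random draws. The lower bounds use projection and very high dimension, and tightness is not claimed outside (5). Theorem 1 does not control the training loss. Finally, sparsity protects only until the cones cover the network, which happens quickly with few workers. Our results therefore do not conflict with the 16-worker experiments of Deng et al. (2023a), in which sparse networks did worse.

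---

# Supplementary Materials

## A Theoretical Proofs

### A.1 Properties and Technical Lemmas

Let $Y_0,Y_1,\dots$ be a random walk with transition matrix $\mathbf W$, independent of the algorithm. We write $\mathbb P_k$ and $\mathbb E_k$ for probability and expectation over this walk started at $k$. Let $H_i=\min\{t\ge0:Y_t=i\}$ and $\varphi_i(k)=\mathbb E_k(1+\rho)^{-H_i}$.

**Lemma 3.**

*(a) $d(i,k)=-\frac12\ln(\varphi_i(k)\varphi_k(i))$, and $d$ is a metric.*

*(b) $m^{-1/2}e^{-d(i,k)}\le\varphi_i(k)\le m^{1/2}e^{-d(i,k)}$. For $k\ne i$, $(\mathbf W\varphi_i)(k)=(1+\rho)\varphi_i(k)$.*

*(c) $\mathbf W^t(i,i)\ge m^{-2}$ for all $t\ge0$.*

*(d) $d(i,k)/\rho$ is nonincreasing in $\rho$.*

*Proof.* We have $\mathbf R=\sum_{t\ge0}\rho(1+\rho)^{-t-1}\mathbf W^t$. The strong Markov property gives $R_{ki}=\varphi_i(k)R_{ii}$, which is the formula in (a). It also gives $\varphi_{i'}(k)\ge\varphi_i(k)\varphi_{i'}(i)$, which implies the triangle inequality. Symmetry and positivity are clear.

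The matrix $\mathbf R$ is stochastic and $\mathbf R\succeq\mathbf 1\mathbf 1^\top/m$, so $1/m\le R_{ii}\le1$. This proves the bounds in (b). The identity in (b) follows by conditioning on the first step.

For even $t$ we have $\mathbf W^t\succeq\mathbf 1\mathbf 1^\top/m$. For odd $t$, use $\mathbf W^t(i,i)\ge W_{ii}\mathbf W^{t-1}(i,i)$. This proves (c).

Finally, $-\ln\varphi_i(k)$ is a nondecreasing concave function of $\ln(1+\rho)$. It is thus concave in $\rho$, and it vanishes at $\rho=0$. This proves (d). ∎

The next lemma is the sparse-cover construction of Awerbuch and Peleg (1990).

**Lemma 4.** *For every $s\ge0$, the workers can be partitioned into groups $I$ whose neighborhoods $Z_I=\bigcup_{i\in I}B_i(s)$ satisfy $\sum_I|Z_I|\le m^{5/4}$ and $Z_I\subseteq B_i(18s)$ for all $i\in I$.*

*Proof.* Pick an unassigned worker $k$ and set $U_0=B_k(s)$. Let $U_{r+1}$ be the union of the balls $B_i(s)$ that meet $U_r$ and have an unassigned center. Then $U_r\subseteq B_k((2r+1)s)$.

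Stop at the first $r$ with $|U_{r+1}|\le m^{1/4}|U_r|$. Since $|U_4|\le m$, this happens for some $r\le3$. Let $I$ consist of the unassigned workers whose balls meet $U_r$, and call $U_r$ its kernel. Then $I\subseteq Z_I=U_{r+1}\subseteq B_k(9s)$, which gives the inclusion.

Assign the workers in $I$ and repeat. The balls of the remaining workers miss $U_r$, so the kernels are disjoint. Hence $\sum_I|Z_I|\le m^{1/4}\cdot m$. ∎

### A.2 Proof of Lemma 1

Let $\varphi=\sum_{i\in I}\varphi_i$. We show by induction that $\mathbb Ey_t\le e^{2\rho t}\varphi$. This is clear for $t\le0$. For $t>0$ it holds on $I$, because $\varphi\ge1$ there. For $k\notin I$, independence, Lemma 3(b) and (2) give

$$\mathbb Ey_{t+1}(k)\le e^{2\rho t}\varphi(k)\Big(1+\rho+\frac{\alpha\beta}me^{-2\rho\tau_t}\Big)\le e^{2\rho t}\varphi(k)(1+2\rho)\le e^{2\rho(t+1)}\varphi(k).$$

The upper bound on $\varphi_i$ in Lemma 3(b) completes the proof. ∎

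### A.3 Proof of Lemma 2

Put

$$\bar\tau=\lfloor2\tau+1/\rho\rfloor,\qquad h=\lceil40/(m\rho)\rceil,\qquad\Delta=2mh,\qquad\delta=T^{-3}.$$

Condition (5) implies that $T$ is large, $T\ge n\ge m$, $m\rho\le1$ and $e^{\rho\tau}\le1/\rho\le T$. Consequently,

$$h\ge40\ln T,\qquad\rho\tau\le\ln T,\qquad\Delta+\bar\tau\le\frac{83(1+\rho\tau)}\rho,\qquad\frac{\alpha\beta h}8\ge e^{1+\rho\tau}.\tag{A.1}$$

**The event.** Fix a worker $k$ and a time $t\in[\Delta,T]$, and start the walk at $k$. Call $l\in\{0,\dots,\Delta-1\}$ a *meeting* if $Y_l=i_{t-1-l}$. The event of the lemma is that, for all such $k$ and $t$,

$$\mathbb P_k(\text{there are fewer than }h\text{ meetings})\le\delta.$$

For a fixed path, the number of meetings is binomial with mean $2h$. By Chernoff's bound it is below $h$ with probability at most $e^{-h/4}$. Fubini's theorem, Markov's inequality and a union bound show that the event fails with probability at most $mTe^{-h/4}/\delta\le T^{-4}$. From now on, fix $(i_t)$ in this event.

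**Step 1: diffusion.** Define

$$t_1=\Big\lceil\frac{2(s+\ln2m)}\rho\Big\rceil,\quad a_0=\frac{\eta\delta e^{-s}}{2m^3},\quad Q=\Big\lceil\frac{\ln(1/a_0)}{1+\rho\tau}\Big\rceil,\quad N=Q(\Delta+\bar\tau).$$

By (A.1), $t_1+2N\le C_0(s+\ln(T/\eta))/\rho$ for an absolute constant $C_0$. Fix $t$ with $t_0+t_1+2N\le t\le T$, and let $t_2=t-N$.

We have $\varphi_i(i')\ge e^{-s}/m$ and $(1+\rho)^{-t_1}\le e^{-s}/(2m)$. Hence $\mathbb P_{i'}(H_i\le t_1)\ge e^{-s}/(2m)$. By the strong Markov property and Lemma 3(c),

$$\mathbf W^u(i',i)\ge e^{-s}/(2m^3)\qquad\text{for all }u\ge t_1.$$

Let $U=\{k:\mathbf W^u(i',k)\ge\delta\text{ for some }0\le u\le N\}$. For $k\in U$ and a corresponding $u$, symmetry gives

$$\mathbf W^{t_2-t_0}(k,i)\ge\mathbf W^u(k,i')\,\mathbf W^{t_2-t_0-u}(i',i)\ge\delta e^{-s}/(2m^3).$$

Inequality (6) implies $y_{t'+1}\ge\mathbf Wy_{t'}$ for all $t'$. Therefore $y_{t_2}\ge a_0\mathbb 1_U$.

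**Step 2: growth.** Define

$$\psi^q_u(k)=\big(\mathbb P_k(Y_0,\dots,Y_u\in U)-q\delta\big)_+,\qquad a_{q+1}=\tfrac12\min\{1,\alpha\beta ha_q/4\}.$$

Clearly $\psi^q_{u+1}\le\psi^q_u$. The Markov property and Jensen's inequality give $\psi^q_{u+1}\le\mathbf W\psi^q_u$. We claim that

$$y_{t_2+u}\ge a_q\psi^q_u\qquad\text{for }q(\Delta+\bar\tau)\le u\le N.\tag{A.2}$$

For $q=0$ this follows from Step 1. Assume it for $q$, and fix $u\in[(q+1)(\Delta+\bar\tau),N]$.

Let $u-\Delta<u'\le u$ and $t'=t_2+u'-1$. By the induction hypothesis, the stale value in iteration $t'$ satisfies $y_{t'-\tau_{t'}}\ge a_q\psi^q_{u'}$. With $\vartheta=\mathbb 1\{k=i_{t'}\}/h$, inequality (6) gives

$$y_{t'+1}(k)\ge(1-\vartheta)(\mathbf Wy_{t'})(k)+\vartheta\cdot2a_{q+1}\psi^q_{u'}(k).\tag{A.3}$$

Indeed, the right side is at most $1$, and $2a_{q+1}/h\le\alpha\beta a_q/4$.

Now unroll (A.3) for $\Delta$ steps backward from time $t_2+u$. Let $l_r$ be the $r$-th meeting, with $l_r=\Delta$ if there is none, and put $M_l=\psi^q_{u-l}(Y_l)$. Dropping nonnegative terms,

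$$y_{t_2+u}(k)\ge2a_{q+1}\sum_{r=1}^h\frac1h\Big(1-\frac1h\Big)^{r-1}\mathbb E_k\big[M_{l_r}\mathbb 1\{l_r<\Delta\}\big].$$

The process $M_l$ is a submartingale with values in $[0,1]$, and $\mathbb P_k(l_r=\Delta)\le\delta$ for $r\le h$. By optional stopping, each expectation is at least $(M_0-\delta)_+=\psi^{q+1}_u(k)$. The weights sum to $1-(1-1/h)^h\ge1/2$. This proves (A.2).

**Step 3: conclusion.** By (A.1), $a_{q+1}\ge\min\{1/2,e^{1+\rho\tau}a_q\}$, so $a_Q=1/2$. At each of its first $N$ steps, the walk from $i'$ lies outside $U$ with probability at most $m\delta$. Since $Q\le N\le T$,

$$y_t(i')\ge\tfrac12(1-Nm\delta-Q\delta)\ge\tfrac12(1-2/T)\ge\tfrac13.\qquad∎$$

### A.4 Proof of Theorem 1 (upper bound)

Apply Lemma 4 with $s=2\rho T+4\ln n$. Write $p_I=|I|/m$, $v_I=|Z_I|/m$ and $\Psi=\Psi(18s)$. Then

$$\sum_Ip_I=1,\qquad\sum_Iv_I\le m^{1/4},\qquad\sum_Ip_Iv_I^2\le\Psi.\tag{A.4}$$

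Fix a group $I$. Replace all its $np_I$ samples by independent copies, keep the indices $j_t$, and call the new iterates $\mathbf x'_t(k)$. Projection is nonexpansive and the loss is smooth, so $y_t(k)=\|\mathbf x_t(k)-\mathbf x'_t(k)\|/D$ satisfies the hypotheses of Lemma 1. Thus

$$\mathbb Ey_T(k)\le m^{3/2}n^{-4}\le n^{-2}\qquad(k\notin Z_I).$$

The variable $\zeta=\frac1m\sum_{k\notin Z_I}y_T(k)$ lies in $[0,1]$, so $\mathbb E\zeta^2\le\mathbb E\zeta\le n^{-2}\le v_I^2$. Since $\|\bar{\mathbf x}_T-\bar{\mathbf x}'_T\|\le D(v_I+\zeta)$,

$$\mathbb E\|\bar{\mathbf x}_T-\bar{\mathbf x}'_T\|^2\le4D^2v_I^2.$$

Let $g_I$ be $F$ minus the empirical risk of the original samples of $I$. This function is $2\beta$-smooth, and $\bar{\mathbf x}'_T$ is independent of those samples. Therefore

$$\mathbb Eg_I(\bar{\mathbf x}'_T)=0,\qquad\mathbb E\|\nabla g_I(\bar{\mathbf x}'_T)\|^2\le L^2/(np_I).$$

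A first-order expansion at $\bar{\mathbf x}'_T$ and the Cauchy–Schwarz inequality give

$$|\mathbb Eg_I(\bar{\mathbf x}_T)|\le\frac{2LDv_I}{\sqrt{np_I}}+4\beta D^2v_I^2.$$

Because $F-F_{\mathcal S}=\sum_Ip_Ig_I$, we obtain

$$|\epsilon_{\rm gen}|\le\frac{2LD}{\sqrt n}\sum_I\sqrt{p_I}\,v_I+4\beta D^2\Psi.$$

By Hölder's inequality with exponents $4,4,2$ and (A.4),

$$\sum_I\sqrt{p_I}\,v_I=\sum_I(p_Iv_I^2)^{1/4}p_I^{1/4}v_I^{1/2}\le\Psi^{1/4}m^{1/8}.$$

Finally, $m\le n$ and Young's inequality give $n^{-1/2}m^{1/8}\Psi^{1/4}\le\Psi^{1/4}(n^{-1/2})^{3/4}\le\frac14\Psi+\frac34n^{-1/2}$. ∎

### A.5 Proof of Theorem 2 (lower bound)

It suffices to treat $L=\beta=D=1$. In general, take the normalized problem for learning rate $\alpha\beta$, put $D_0=\min\{D,L/\beta\}$, and use the loss $\beta D_0^2f(\mathbf x/D_0;\mathbf z)$ on $D_0\Omega$.

Keep $\bar\tau$ from A.3, and set

$$\gamma=\frac1{50C_0},\qquad T_1=\lfloor\gamma T\rfloor,\qquad s=\gamma\rho T_1,\qquad s'=15\rho T_1,\qquad\eta=T^{-67}.$$

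We have $\bar\tau\le3\ln T/\rho$. If $C$ in (5) is large enough, then

$$\frac{C_0(s+\ln(T/\eta))}\rho+\bar\tau+1\le T_1,\qquad\min\Big\{\rho T_1,\frac{T_1}n,\frac{T_1^2}{mT}\Big\}\ge50\ln T.\tag{A.5}$$

Let $V$ attain the maximum in $\Psi_*(s)$, and put $m_V=|\{i:|B_i(s)|\ge V\}|$.

**Step 1: the problem.** Let $K=T^6$, $\sigma=\omega=T^{-12}$ and $\varepsilon=T^{-66}$. A sample is a pair $\mathbf z=(\ell,\xi)$. The *label* $\ell$ is uniform on $[K]$. The independent *mark* $\xi$ is Bernoulli with mean $p=1/(bV)$.

Let $\mathcal A=\{A\subseteq[K]:bV\le|A|\le n\}$. The space $\Omega$ consists of the points $\mathbf x=(\sigma r,\sigma u,\sigma v,w)$ with

$$r\in[0,1],\quad u\in[0,1]^K,\quad v\in[0,1]^{K\times K},\quad w\in[0,\infty)^{\mathcal A},\quad\sum_Aw_A\le\tfrac12.$$

Its diameter is at most $1$, and we start at $\mathbf x_0=0$. The block $r$ will act as a clock, $u$ will spread labels, $v$ will record them, and $w$ will memorize sets of labels.

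Fix a $C^2$ function $G:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define the *gates* $G_a(y)=G((y-\theta_a)/\omega)$ for $a=1,\dots,4$. For now, the thresholds are independent of each other and of everything else, and uniform on the ranges

$$2T\theta_1\in[4T_1,5T_1],\qquad2T\theta_3\in[10T_1,11T_1],\qquad\theta_2,\theta_4\in[1/8,1/4].$$

We fix their values at the end. The loss is

$$f(\mathbf x;\ell,\xi)=-\frac{\sigma^2}8(\|u\|^2+\|v\|^2)-\frac14\sum_{A\ni\ell}w_A^2-\frac18\sum_{A\not\ni\ell}w_A^2-\frac{\sigma^2m}{2\alpha T}\,r-\varepsilon\Phi,\tag{A.6}$$

where

$$\Phi=u_\ell+(1-G_1(r))\sum_{\ell'}v_{\ell\ell'}G_2(u_{\ell'})+\xi\,G_3(r)\sum_{A\in\mathcal A}w_A\chi_A,$$

$$\chi_A=\prod_{\ell'\in A}G_4(v_{\ell\ell'})\prod_{\ell'\notin A}\big(1-G_4(v_{\ell\ell'})\big).$$

We check Assumption 1. The quadratic part has gradient and Hessian of norm at most $1/2$. The term linear in $r$ has gradient at most $\sigma$, since $\alpha T/m\ge\rho T\ge1$.

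For $\Phi$, each differentiation with respect to a coordinate of $\mathbf x$ costs a factor $\mathcal O(1/(\sigma\omega))=\mathcal O(T^{24})$. In a sum over all $A\subseteq[K]$, the undifferentiated factors of $\chi_A$ sum to one. Hence $\sum_A\chi_A\le1$, and $\sum_A|\partial\chi_A|=\mathcal O(T^{48})$ for any partial derivative $\partial$ of order one or two. The absolute values of $\Phi$ and of all its first and second partial derivatives therefore sum to $\mathcal O(K^2T^{48})=\mathcal O(T^{60})$.

So $\varepsilon\Phi$, its gradient and its Hessian are all $\mathcal O(T^{-6})$ on $\Omega$. Assumption 1 holds, and $|f|\le1$.

**Step 2: an ideal run.** Define the *ideal run* by (1), treating the gates as constants when differentiating and replacing $G_a(y)$ by $\mathbb 1\{y>\theta_a\}$. Suppose that no input to a gate $G_a$ in this run lies in $[\theta_a,\theta_a+\omega]$. Then the actual run equals the ideal run, by induction on $t$.

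Say that the active worker *reads* its stale model. The projection acts separately on each block. It maps a nonnegative $w$ to a vector with no larger support and with sum $\min\{1/2,\sum_Aw_A\}$. In the ideal run, each activation adds $m/(2T)$ to $r$ before projection. Each coordinate of $u$ and $v$ satisfies (6), and so does $2\sum_Aw_A$.

The term $\varepsilon\Phi$ adds further increments, which we call *seeds*. Each has size at least $\alpha\varepsilon\ge\eta$. Drawing the sample $(\ell,\xi)$ seeds exactly the following coordinates at the active worker:

- $u_\ell$, always;
- $v_{\ell\ell'}$, if the worker reads $r\le\theta_1$ and $u_{\ell'}>\theta_2$;
- $w_A$, if $\xi=1$, the worker reads $r>\theta_3$, and the set $A=\{\ell':v_{\ell\ell'}>\theta_4\}$ that it reads belongs to $\mathcal A$.

A coordinate that is never seeded stays zero at every worker. The blocks $r,u$ do not depend on any threshold, and $v$ does not depend on $\theta_3,\theta_4$. None of $r,u,v$ depends on the marks.

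**Step 3: a good event.** Let $\mathcal E$ be the intersection of the following events for the ideal run.

(i) *The event of Lemma 2.*

(ii) *The $n$ labels are distinct, and each sample is drawn in every $T_1$ consecutive iterations.* This fails with probability at most $n^2/K+nTe^{-T_1/n}$.

(iii) *$|2Tr_t(k)-t|\le T_1$ for all $k$ and $0\le t\le T$.* Without projection, $2Tr_t(k)=m\sum_{t'<t}\mathbf W^{t-1-t'}(k,i_{t'})$. The summands are independent, lie in $[0,1]$, and have mean $1/m$. Bernstein's inequality and a union bound give failure probability at most $2mT\exp(-T_1^2/(3mT))$. Otherwise $r<1$ throughout, so the projection does not affect it.

(iv) *No gate input lies in its interval $[\theta_a,\theta_a+\omega]$.* Each of the $\mathcal O(KT)$ inputs is independent of its own threshold. The failure probability is $\mathcal O(KT\omega)$.

(v) *If worker $i$ holds label $\ell$ and $d(i,k)>s'$, then $u_\ell\le1/8$ at worker $k$ up to time $7T_1$.* Given distinct labels, Lemma 1 applies to $u_\ell$ with $I=\{i\}$. Markov's inequality and a union bound give failure probability at most $8nm^{3/2}Te^{-\rho T_1}$.

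By (A.5), $\mathbb P(\mathcal E^c)=\mathcal O(T^{-4})$. The event $\mathcal E$ is determined by the labels, the draws and the thresholds. Condition on these and assume $\mathcal E$. The actual and ideal runs now agree, and the marks remain independent Bernoulli variables.

**Step 4: what the network computes.** By (iii), the value of $2Tr$ read in iteration $t$ lies in $[t-2T_1,t+T_1]$. The condition $r\le\theta_1$ therefore holds for $t<3T_1$ and fails for $t>7T_1$. The condition $r>\theta_3$ fails for $t\le9T_1$ and holds for $t>13T_1$.

For sample $j$ with label $\ell_j$, let $A_j$ be the set of $\ell'$ for which $v_{\ell_j\ell'}$ is ever seeded. We claim that

$$\{\text{labels held in }B_{o(j)}(s)\}\subseteq A_j\subseteq\{\text{labels held in }B_{o(j)}(s')\}.\tag{A.7}$$

Every sample is drawn before iteration $T_1$. By Lemma 2 and (A.5), from iteration $2T_1$ on, its $u$-coordinate is read as at least $1/3$ by all workers within distance $s$ of its owner. Sample $j$ is drawn in $[2T_1,3T_1)$, which proves the first inclusion. The second follows from (v), because $v$ is not seeded after iteration $7T_1$.

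Next apply Lemma 2 with $i=i'=o(j)$. From iteration $8T_1$ on, this worker reads $v_{\ell_j\ell'}\ge1/3$ for $\ell'\in A_j$, and it reads zero for the other $\ell'$. So the only coordinate of $w$ that sample $j$ can seed is $w_{A_j}$.

Call $j$ *eligible* if $|A_j|\ge bV$, and call it a *leader* if it is eligible and $\xi_j=1$. Only leaders seed $w$, and each leader does so during $(13T_1,14T_1]$. Let $J$ be the number of leaders. Call a worker *covered* if it lies within distance $2s'$ of the owner of a leader, and let $M$ be the number of covered workers.

Since $15T_1+30C_0T_1\le T$, Lemma 2 gives $\sum_Aw_A\ge1/6$ at every covered worker at time $T$. The $w$-block $\bar w$ of $\bar{\mathbf x}_T$ thus has sum at least $M/(6m)$ and at most $J$ nonzero entries. With the convention $0/0=0$,

$$\|\bar w\|^2\ge\frac{M^2}{36m^2J}.\tag{A.8}$$

**Step 5: few leaders cover many workers.** In this step, expectations are over the marks. Let $n_*$ be the number of eligible samples. By (A.7), $n_*\ge bm_V$, and $|B_{o(j)}(s')|\ge V$ for every eligible $j$. Also $\mathbb EJ=pn_*$.

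Let $N_k$ count the eligible samples owned within distance $s'$ of worker $k$. One of them is a leader with probability $1-(1-p)^{N_k}\ge\frac12\min\{1,pN_k\}$. Call $k$ *heavy* if $pN_k\ge1$. Let $n_1$ count the eligible samples whose owner is within distance $s'$ of a heavy worker, and let $n_2=n_*-n_1$.

The owner of a sample of the first kind is covered with probability at least $1/2$, by the triangle inequality. There are at least $n_1/b$ such owners, so $\mathbb EM\ge n_1/(2b)$.

Each sample of the second kind is counted in $N_k$ for at least $V$ workers that are not heavy. Hence

$$\mathbb EM\ge\frac p2\sum_{k\text{ not heavy}}N_k\ge\frac{pVn_2}2=\frac{n_2}{2b}.$$

Together these give $\mathbb EM\ge n_*/(4b)$. By the Cauchy–Schwarz inequality,

$$\mathbb E\frac{M^2}J\ge\frac{(\mathbb EM)^2}{\mathbb EJ}\ge\frac{n_*V}{16b}\ge\frac{m_VV}{16}.\tag{A.9}$$

**Step 6: the generalization error.** Up to terms that do not depend on the sample, (A.6) equals $-\frac18\sum_{A\ni\ell}w_A^2-\varepsilon\Phi$. Every set in the support of $\bar w$ consists of at least $bV$ training labels. Therefore

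$$F(\bar{\mathbf x}_T)-F_{\mathcal S}(\bar{\mathbf x}_T)\ge\frac18\sum_A\bar w_A^2\Big(\frac{|A|}n-\frac{|A|}K\Big)-\mathcal O(T^{-6})\ge\frac V{16m}\|\bar w\|^2-\mathcal O(T^{-6}).$$

By (A.8) and (A.9), the first term on the right has conditional expectation at least $m_VV^2/(9216m^3)=\Psi_*(s)/9216$. On $\mathcal E^c$, the left side is at least $-2$. Since $\Psi_*(s)\ge m^{-2}\ge T^{-2}$, the overall expectation is at least

$$\frac{\Psi_*(s)}{9216}-\mathcal O(T^{-4})\ge10^{-4}\,\Psi_*(s).$$

Some fixed choice of the thresholds attains at least this average. Finally, $s\ge\gamma^2\rho T/2$. ∎

### A.6 Proof of Corollary 1 (specific topologies)

By (5), $\rho\le1$ and $\rho T\ge C\ln n$. In each case we estimate the balls and apply (7).

(1) Define $\mu>0$ by $\kappa(\cosh\mu-1)=\rho$, so that $\mu=\Theta(\sqrt{\rho/\kappa})$. Number the workers modulo $m$. The equation in Lemma 3(b), with value one at $k=0$ and $k=m$, has the unique solution

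$$\varphi_0(k)=\frac{\cosh(\mu(m/2-k))}{\cosh(\mu m/2)}.$$

For $0\le k\le m/2$, this lies between $e^{-\mu k}$ and $2e^{-\mu k}$. By symmetry, $\mu k-\ln2\le d(0,k)\le\mu k$. Thus $|B_i(s)|=\Theta(\min\{m,s\sqrt{\kappa/\rho}\})$ for $s\ge1$.

(2) The Carne–Varopoulos inequality (Carne 1985) states that a symmetric stochastic matrix satisfies $\mathbf W^t(i,k)\le2e^{-h^2/(2t)}$ when $i$ and $k$ are $h$ hops apart. We also have $\rho t/4+h^2/(2t)\ge h\sqrt{\rho/2}$. For $h\ge1$, it follows that

$$R_{ik}\le2\rho\sum_{t\ge1}e^{-\rho t/2-h^2/(2t)}\le8e^{-h\sqrt{\rho/2}}.$$

Hence $d(i,k)\ge h\sqrt{\rho/2}-\ln(8m)$. So $B_i(C\rho T)$ lies within $\mathcal O(T\sqrt\rho)$ hops of $i$.

(3) In the first case, $\varphi_i(k)\ge(m^{-3}/2)^2$, so $d(i,k)\le8\ln m$. In the second, put $t=\lceil\ln(2m)/(1-\lambda)\rceil$. Then $\mathbf W^t(k,i)\ge1/m-\lambda^t\ge1/(2m)$, so $d(i,k)\le\rho t+\ln(2m)$. In both cases the diameter is at most $c\rho T$ when $C$ is large, and $\Psi_*(c\rho T)=1$. ∎

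### A.7 Proof of Theorem 3 (excess generalization error)

Use the construction of A.5, with $c$ small enough that $c\rho T\le s$, and make three changes.

- Take $V=m$ and $p=1$. Then $\mathcal A$ consists of the sets of exactly $n$ labels.
- In (A.6), replace $-\frac18\sum_{A\not\ni\ell}w_A^2$ by $+\frac18\sum_{A\not\ni\ell}w_A^2$.
- Add to $\mathbf x$ a coordinate $y/2$, with $y\in[0,1]$ and initial value zero. Add $-y^2/32-\eta'y/(4\alpha)$ to the loss, where $\eta'=e^{-16\rho T_1}$.

Assumptions 1–2 still hold. The variable $y$ follows the recursion in (6), with an additional seed $\eta'$ at every activation. Since $n/K\le T^{-5}$, uniformly on $\Omega$,

$$F(\mathbf x)-\min_\Omega F=\frac{\|w\|^2}8+\frac{1-y^2}{32}+\mathcal O(T^{-4}).\tag{A.10}$$

The ideal dynamics of $r,u,v$ are unchanged. By averaging, fix thresholds for which $\mathcal E$ fails with probability $\mathcal O(T^{-4})$ on both networks. On $\mathcal E$, the only coordinate of $w$ that can be seeded is $w_{A^*}$, where $A^*$ is the set of all training labels. Every drawn label belongs to $A^*$, so the sign change does not affect the run. Step 4 of A.5 therefore applies.

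**The network $\mathbf W$.** By (A.7), $A_j=A^*$ for every $j$. Lemma 2 and (A.5) give $w_{A^*}\ge1/6$ at all workers for $15T_1\le t\le T$. At those times, (A.10) is at least $1/288-\mathcal O(T^{-4})$.

For earlier times, let $\bar y_t$ be the average of $y_t$ over the workers. Then

$$\mathbb E\bar y_{t+1}\le\mathbb E\bar y_t+\frac\alpha m\mathbb E\bar y_{t-\tau_t}+\eta'.$$

Induction and (2) give $\mathbb E\bar y_t\le\eta'te^{\rho t}$ for $t\ge0$. So $\bar y_t\le1/2$ for all $t\le15T_1$, except with probability $2T^2e^{-\rho T_1}\le T^{-4}$. At those times, (A.10) is at least $3/128-\mathcal O(T^{-4})$. Together the two ranges prove the first claim.

**The network $\mathbf W'$.** Since $s'\le\rho T$, (A.7) shows that no sample is eligible. Hence $w=0$ throughout on $\mathcal E$.

Every worker seeds $y$ before iteration $T_1$. Lemma 2 with $i=i'$ and seed $\eta'$ gives $y_t\ge1/3$ at all workers for $t\ge18C_0T_1$. So each of the last $T_1$ activations adds at least $\alpha/12\ge m\rho/12$ before projection. During these iterations, on $\mathcal E$,

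$$\mathbf 1-y_{t+1}\le\Big(\mathbf I-\frac{m\rho}{12}\mathbf e_{i_t}\mathbf e_{i_t}^\top\Big)\mathbf W(\mathbf 1-y_t),$$

where $\mathbf e_i$ is the $i$-th standard basis vector. These random matrices are nonnegative and independent, with mean $(1-\rho/12)\mathbf W$. Therefore

$$\mathbb E(1-\bar y_T)\le(1-\rho/12)^{T_1}+\mathbb P(\mathcal E^c)=\mathcal O(T^{-4}).$$

By (A.10), $\epsilon_{\rm exc}=\mathcal O(T^{-4})\le1/T$. ∎
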